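\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\X}{\mathbf{x}}
\newcommand{\Y}{\mathbf{y}}
\newcommand{\acs}{\alpha_{\rm CS}}
\newcommand{\mmse}{\operatorname{mmse}}

\begin{document}

\title{Blind Calibration with Mostly Faulty Sensors:\\
a $1/e$ Threshold for Message Passing\\
and a Matching Low-Degree Lower Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the faulty sensors problem, $P$ sparse signals of length $N$ are measured by $\alpha N$ sensors. An unknown subset, a fraction $\eta$ of the sensors, gives exact readings, and the others output Gaussian noise of the same variance. Simulations of the Cal-AMP algorithm suggest that a few signals suffice to approach the rate $\acs/\eta$ that message passing needs when the faults are known. We study how far this holds for iid Gaussian matrices and Bernoulli-Gauss signals. For large $P$, uniformly in $\eta$, the phase transition of the state evolution lies at
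$(1+o(1))\max\{\acs/\eta,\,1/(eP\eta^2)\}$, and a truncated version of Cal-AMP reconstructs the signals above it. Our main result is that low-degree estimators cannot improve the second term, not even its constant. If $\alpha\eta^2/(1-\eta)\le 1/(eL)$, where $L=P+O(\sqrt P)$, then every polynomial of degree at most $N/L^8$ in the readings, with arbitrary dependence on the matrix, has normalized mean square error at least $1-2/L$. This bound holds at every finite size. Exhaustive search, in contrast, needs one signal and a rate of order $1/\eta$.
\end{abstract}

\section{Introduction}

Compressed sensing (CS) recovers a sparse signal from few linear measurements, provided that the sensors can be trusted. When some of them have failed and nobody knows which, the failures must be located together with the signal. Sch\"ulke, Caltagirone and Zdeborov\'a~\cite{SCZ} treated this as a blind calibration problem. Their algorithm, calibration approximate message passing (Cal-AMP), pools $P$ unknown signals measured by the same sensors. In their experiments, with $20\%$ or $40\%$ of faulty sensors, increasing $P$ brings the phase transition close to that of a perfectly calibrated algorithm.

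This leaves two questions. How many signals are needed to close the gap? Could a better algorithm close it with fewer? Counting equations and unknowns gives no answer, because exhaustive search succeeds with a single signal.

We address both questions when the fraction $\eta$ of working sensors is small, for Gaussian matrices and Bernoulli-Gauss signals. Suppose that there are $aN$ working sensors, where $N$ is the signal length and $a$ is a constant large enough for calibrated reconstruction. Then the critical number of signals is
\begin{equation}
 P^*=\frac{1}{e\,a\,\eta}. \label{eq:Pstar}
\end{equation}
With $(1+\delta)P^*$ signals, message passing reconstructs them to any fixed accuracy. With $(1-\delta)P^*$ signals, no polynomial in the readings does appreciably better than the estimate $0$, even if its degree is a small constant times $N$.

Polynomial degree is a standard measure of complexity in high-dimensional inference~\cite{SchW,SohW}. The lower bound is unconditional within this class. It is evidence, and not a proof, that all efficient algorithms fail.

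\section{Faulty sensors: Model, notations and results}

\subsection{Notations}
The signal, measurement and data matrices are written in bold font. Their rows are $x_i\in\R^P$, $F_\mu\in\R^N$ and $y_\mu\in\R^P$. The product $u\cdot v=\sum_l u_lv_l$ is bilinear, also for complex vectors. We write $|u|$ for the Euclidean norm of a vector, $|n|$ for the sum of the entries of a multi-index, and $\|\cdot\|_2$ for the $L^2$ norm of a random variable.

\subsection{Measurement process}
We use the model of the experiments of~\cite{SCZ}, with signals and readings divided by $\sqrt\rho$. The entries of $\X\in\R^{N\times P}$ are iid with law
\[
 p_X=(1-\rho)\delta_0+\rho\,\NN(0,1/\rho),\qquad \rho\in(0,1],
\]
which has variance $1$. The entries of $\F\in\R^{M\times N}$ are iid $\NN(0,1/N)$, and $\alpha=M/N$. Each sensor is faulty ($d_\mu=0$) with probability $\epsilon\in(0,1)$ and works ($d_\mu=1$) with probability $\eta=1-\epsilon$. It reads
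\begin{equation}
 y_\mu=d_\mu\,\X^TF_\mu+(1-d_\mu)\,e_\mu,\qquad e_\mu\sim\NN(0,I_P). \label{eq:model}
\end{equation}
The variables $\X$, $\F$, $d_\mu$ and $e_\mu$ are all independent. Only $\F$ and $\Y$ are observed.

\subsection{State evolution}
Let $\mmse(s)$ be the minimal mean square error for estimating $x\sim p_X$ from $\sqrt s\,x+\NN(0,1)$. It decreases continuously and strictly from $1$ to $0$. It satisfies $\mmse(s)\le1/(1+s)$, and $\mmse(s)=1-s+o(s)$ as $s\to0$~\cite{GWSV}. The phase transition of Bayesian AMP in noiseless CS is~\cite{KMSSZ}
\[
 \acs(\rho)=\sup_{s>0}\,s\,\mmse(s)\in(0,1].
\]
With known faults, the transition is thus at $\alpha^{\rm cal}=\acs/\eta$.

For an overlap $m\in[0,1)$, let $\omega\sim\NN(0,mI_P)$ and $\xi\sim\NN(0,I_P)$ be independent, and let $z=\omega+\sqrt{1-m}\,\xi$. Let $y$ be the reading of a sensor with input $z$. The posterior probability that this sensor works is
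\[
 \pi=\frac{\eta\Lambda}{\eta\Lambda+\epsilon},\qquad
 \Lambda=(1-m)^{-P/2}\exp\Big(\frac{|y|^2}{2}-\frac{|y-\omega|^2}{2(1-m)}\Big).
\]
The output function of Cal-AMP~\cite[Appendix B]{SCZ} is
\begin{equation}
 g_m(\omega,y)=\frac{\E[z-\omega\mid\omega,y]}{1-m}=\pi\,\frac{y-\omega}{1-m}. \label{eq:gout}
\end{equation}
Write $\E_1$ for the expectation given that the sensor works, and set
\[
 H(m)=\alpha\eta\,\E_1\big[\pi|\xi|^2/P\big],\qquad\text{so that}\qquad
 \frac{\alpha}{P}\,\E|g_m|^2=\frac{H(m)}{1-m}.
\]
The state evolution is the recursion
\begin{equation}
 m_0=0,\qquad m_{t+1}=\mathcal T(m_t),\qquad
 \mathcal T(m)=1-\mmse\Big(\frac{H(m)}{1-m}\Big). \label{eq:SE}
\end{equation}

\subsection{Main results}

\begin{theorem}\label{th:amp}
For $\rho\in(0,1]$ and $\delta\in(0,1)$ there is $P_0(\rho,\delta)$ such that the following holds for all $P\ge P_0$ and all $\eta\in(0,1)$. Let
\[
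 \alpha^*=\max\Big\{\frac{\acs(\rho)}{\eta},\ \frac1{eP\eta^2}\Big\}.
\]
\begin{itemize}
\item[(a)] If $\alpha\ge(1+\delta)\alpha^*$, then $m_t\to1$. For every $\zeta>0$, the truncated version of Cal-AMP of Section~\ref{sec:algo}, run for a number of iterations independent of $N$, returns $\hat\X$ with $\sum_i|\hat x_i-x_i|^2\le\zeta NP$ with probability tending to $1$. The limit is $N\to\infty$ and $M/N\to\alpha$, with $P,\eta,\rho$ fixed.
\item[(b)] If $\alpha\le(1-\delta)\alpha^*$, then $\sup_tm_t<1$. If moreover the second term attains the maximum, then $\sup_tm_t\le1/P$.
\end{itemize}
\end{theorem}

An \emph{estimator of degree $D$} is a real function $f(\F,\Y)$ with $\E f^2<\infty$ that is a polynomial of total degree at most $D$ in the entries of $\Y$. Its coefficients are arbitrary measurable functions of $\F$. Unlimited preprocessing of the matrix is therefore allowed.

\begin{theorem}\label{th:low}
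For every $\rho\in(0,1]$ there is $K=K(\rho)\ge2$ such that the following holds for all $N,M,P\ge1$ and all $\epsilon\in(0,1)$. Let $L=P+K\sqrt P$ and assume that
\begin{equation}
 \frac{\alpha\eta^2}{\epsilon}\le\frac1{eL},\qquad D\le\frac N{L^8}. \label{eq:hyp}
\end{equation}
Then every estimator $f$ of degree $D$ and every entry $x_{il}$ satisfy
\[
 \E[f\,x_{il}]^2\le\frac2L\,\E f^2,\qquad\text{and hence}\qquad
 \E(f-x_{il})^2\ge1-\frac2L.
\]
\end{theorem}

When the second term of $\alpha^*$ is the larger one, $\eta\le1/(eP\acs)$, so $\epsilon=1-O(1/P)$. On this whole branch, the first condition in (\ref{eq:hyp}) reads $\alpha\le(1-O(P^{-1/2}))\alpha^*$, and the two theorems match as $P\to\infty$. Theorem~\ref{th:low} also allows $P$, $\alpha$ and $1/\eta$ to grow with $N$. It makes no claim that the first branch, which is inherited from ordinary CS, is optimal.

\subsection{Relation to earlier work}
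The state evolution of Cal-AMP was left open in~\cite{SCZ}. Gabri\'e, Barbier, Krzakala and Zdeborov\'a~\cite{GBKZ} derived it by viewing the algorithm as generalized AMP on vector variables. For Lipschitz update functions it is a theorem~\cite{JM,TV}, which we use. What is new in Theorem~\ref{th:amp} is the location of the transition. AMP is also known to be optimal among first-order methods with a bounded number of iterations in generalized linear models~\cite{CMW}.

The constant $1/e$ comes from the recursion $\tau\mapsto\lambda e^\tau$. Deshpande and Montanari~\cite{DM} found this recursion for the hidden clique problem, and Hajek, Wu and Xu~\cite{HWX} for submatrix localization. Sohn and Wein~\cite{SohW} proved the matching low-degree bound for the planted submatrix and planted dense subgraph models. Their result is the closest in spirit to Theorem~\ref{th:low}. In our problem the working sensors play the role of the clique, but they interact only through an unknown continuous signal, which they measure without noise.

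Montanari and Wein~\cite{MW} showed that AMP and polynomials of bounded degree are equivalent in rank-one matrix estimation. The comparison has recently been extended to growing degree~\cite{Li,FJSW}. To our knowledge, these results do not cover the model (\ref{eq:model}).

For $P=1$, the closest work is that of Diakonikolas, Gao, Kane, Lafferty and Pensia~\cite{DGKLP}, on noiseless regression with \emph{additive} contamination. They prove a statistical query lower bound of $\tilde\Omega(\sqrt N/\eta^2)$ samples, and conjecture that $N/\eta^2$ is the right order. For $\epsilon\ge1/2$, Theorem~\ref{th:low} gives the order $N/\eta^2$. Since it concerns replaced readings and polynomials, it is an analogue of their conjecture and does not settle it.

Two ingredients of our proof are borrowed. One is to bound $\E f^2$ from below using orthonormal functions of the hidden variables~\cite{SchW,SohW}. The other is to obtain an integration by parts formula from a Poincar\'e inequality~\cite{CFP}. The induction of Section~\ref{sec:induction}, which takes the place of the usual enumeration of graphs, is to our knowledge new.

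\section{The phase transition of Cal-AMP}

In this section we prove Theorem~\ref{th:amp}. For a working sensor,
\begin{equation}
 \log\Lambda=-\frac P2\log(1-m)+W,\qquad W=\frac{|z|^2-|\xi|^2}{2}. \label{eq:LLR}
\end{equation}
The coordinates $z_l$ and $\xi_l$ are standard Gaussians with correlation $\sqrt{1-m}$, so the quadratic form $z_l^2-\xi_l^2$ has eigenvalues $\pm\sqrt m$. Thus $W$ is $\sqrt m/2$ times the difference of two independent $\chi^2_P$ variables. It has mean $0$ and variance $\tau:=Pm$.

\subsection{Above the transition}
Let $\alpha\ge(1+\delta)\alpha^*$. We show that, for $P\ge P_0$,
\begin{equation}
 H(m)>\min\{m,\acs\}\qquad\text{for all } m\in[0,1). \label{eq:H}
\end{equation}
Since $1/\pi\le1+1/(\eta\Lambda)$, we have
\begin{equation}
 H(m)\ge(1+\delta)\,\E_1\Big[\frac{|\xi|^2/P}{1/\acs+eP/\Lambda}\Big]. \label{eq:Hlow}
\end{equation}
The right-hand side depends on neither $\alpha$ nor $\eta$.

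\textbf{Large $\tau$:}
By (\ref{eq:LLR}), $\log\Lambda\ge\tau/2+W$. Chebyshev's inequality shows that the event $\{\Lambda<e^{\tau/4}\}$ has probability at most $16/\tau$. As $\E(|\xi|^2/P)^2\le3$, this event contributes at most $7/\sqrt\tau$ to $\E|\xi|^2/P=1$. Using $P=\tau/m$, we obtain for $\tau\ge49$
\[
 H(m)\ge\frac{(1+\delta)(1-7/\sqrt\tau)}{1/\acs+\tau e^{1-\tau/4}/m}
 \ge\frac{(1+\delta)(1-7/\sqrt\tau)}{1+\tau e^{1-\tau/4}}\,\min\{m,\acs\}.
\]
This gives (\ref{eq:H}) for $\tau\ge\tau_0(\delta)$.

\textbf{Bounded $\tau$:}
Suppose that the right-hand side of (\ref{eq:Hlow}) is at most $m$ along a sequence with $P\to\infty$ and $Pm\le\tau_0$. We may assume that $Pm\to\tau$. Then $\log\Lambda$ converges in law to $\NN(\tau/2,\tau)$, and $|\xi|^2/P\to1$ in probability. Multiplying by $P$ and applying Fatou's lemma gives $\tau\ge(1+\delta)e^{\tau-1}$. This is impossible, because $e^{\tau-1}\ge\tau$ and $e^{\tau-1}>0$. So (\ref{eq:H}) holds.

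Now let $s$ solve $\mmse(s)=1-m$. Then $s(1-m)\le\acs$ by definition of $\acs$, and $s(1-m)\le m$ because $\mmse(s)\le1/(1+s)$. By (\ref{eq:H}), $H(m)/(1-m)>s$, that is, $\mathcal T(m)>m$. As $\mathcal T$ is continuous on $[0,1)$, we conclude that $m_t\to1$.

\subsection{Below the transition}
Let $\alpha\le(1-\delta)\alpha^*$. If the first term attains the maximum, then $H\le\alpha\eta<\acs$. Choose $s$ with $s\,\mmse(s)\ge\alpha\eta$. Then $\mathcal T$ maps $[0,1-\mmse(s)]$ into itself.

If the second term attains the maximum, then $\epsilon\ge1-1/(eP\acs)$. A Gaussian integral over $\omega$ gives $\E_1[\Lambda\mid\xi]=(1-m)^{-P}$. Since $\pi\le\eta\Lambda/\epsilon$, for $m\le1/P$ and large $P$ we have
\[
 \frac{H(m)}{1-m}\le\frac{\alpha\eta^2}{\epsilon}\Big(1-\frac1P\Big)^{-P-1}\le\frac{1-\delta/2}{P}.
\]
As $1-\mmse(s)=s+o(s)$, the map $\mathcal T$ sends $[0,1/P]$ into itself for large $P$. This proves (b).

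\subsection{Resulting algorithm}\label{sec:algo}
Starting from $\hat\X^0=0$ and $\mathbf g^{-1}=0$, and with functions $g_t,f_t$ that act on rows, iterate
\begin{align*}
 \boldsymbol\omega^t&=\F\hat\X^t-\mathbf g^{t-1}B_t^T, & \mathbf g^t&=g_t(\boldsymbol\omega^t,\Y),\\
 \mathbf R^{t+1}&=\F^T\mathbf g^t-\hat\X^tC_t^T, & \hat\X^{t+1}&=f_{t+1}(\mathbf R^{t+1}).
\end{align*}
Here $B_t=\frac1N\sum_i\nabla f_t(R_i^t)$ and $C_t=\frac1N\sum_\mu\nabla_\omega g_t(\omega^t_\mu,y_\mu)$. For fixed $P$, an iteration costs $O(MN)$ operations.

We use the following form of~\cite[Theorem 1]{TV}, rescaled to our normalization. Assume that $f_t$ and $g_t$ are continuously differentiable and non-constant, and that $f_t$ is Lipschitz. Assume that $g_t(\omega,y)$ is Lipschitz as a function of $\omega$, the sensor input $z$ and the sensor's random variables $(d,e)$, and that $\E g_0g_0^T$ is positive definite. Then for each $t$, the empirical law of the rows of $(\X,\mathbf R^{t+1})$ converges almost surely, in Wasserstein distance of order $2$, to the law of $(x,A_tx+G_t)$. Here $G_t$ is independent of $x$, and
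\[
 A_t=\alpha\,\E\nabla_zg_t(\omega,y),\qquad G_t\sim\NN(0,\alpha\,\E g_tg_t^T).
\]
The pair $(z,\omega)$ is centered Gaussian, with the limiting second moments of the rows of $(\X,\hat\X^t)$.

Suppose that at time $t$ the pair $(z,\omega)$ has the law used in (\ref{eq:gout}), with some overlap $m$. At $t=0$ this holds with $m=0$. Let $g_t$ be $g_m$ multiplied by a smooth $[0,1]$-valued function of $|\omega|^2+|y|^2$ that has compact support and equals $1$ on a large ball. The algorithm then sees $y$ only through its projection on a ball. This projection extends to a Lipschitz function of $(z,d,e)$, so the assumptions on $g_t$ hold.

By rotation invariance in $\R^P$, both $A_t$ and the covariance of $G_t$ are multiples of $I_P$. Gaussian integration by parts and (\ref{eq:gout}) give $A_t=\alpha\E[g_tg_m^T]$. Each entry of $\X$ is therefore seen through a scalar Gaussian channel with signal-to-noise ratio
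\[
 s=\frac\alpha P\,\frac{(\E\,g_t\cdot g_m)^2}{\E|g_t|^2},
\]
which tends to $H(m)/(1-m)$ as the ball grows.

Let $f_{t+1}$ be the entrywise posterior mean in this channel. It is smooth and Lipschitz, because the posterior variance under a Bernoulli-Gauss prior is bounded. At time $t+1$, the pair $(z,\omega)$ has again the required form, with overlap $1-\mmse(s)$. By continuity of $\mathcal T$, for any fixed $t$ the cutoffs can be chosen so that the limiting error per entry is arbitrarily close to $1-m_t$. This completes the proof of Theorem~\ref{th:amp}.

The iteration just defined is what we call the truncated version of Cal-AMP. It is the vector form of~\cite{GBKZ}, with a cutoff and with the variances set to their state evolution values.

\section{Lower bound for polynomial estimators}

In this section we prove Theorem~\ref{th:low}. First, we use the noise of the faulty sensors to bound $\E f^2$ from below by a norm that involves all the derivatives of a polynomial $\phi$. Then we integrate by parts in one row of $\X$ at a time. Each integration by parts lowers the degree of $\phi$ and introduces one more working sensor. That sensor costs a factor close to $e^{P/L}$ in the squared bound, which explains the constant in (\ref{eq:hyp}).

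The case $D=0$ is trivial, so let $D\ge1$. By symmetry we consider the entry $x_{11}$. Constants in $O(\cdot)$ depend on $\rho$ only, and in particular not on $K$. We have $P\le L$, and by increasing $K$ we may assume that $L$ exceeds any constant depending on $\rho$. Set
\[
 \beta=M\eta^2/\epsilon,\qquad\text{so that}\qquad\beta/N\le1/(eL).
\]

\subsection{Reduction to a polynomial in the moments of one sensor}
For $\gamma=(r,n)\in\mathbb N^N\times\mathbb N^P$, let $h_\gamma$ be the orthonormal Hermite polynomial on $\R^N\times\R^P$. The Hermite moments of a working sensor are
\[
 \Phi_\gamma(\X)=\E_g\,h_\gamma\big(g,\X^Tg/\sqrt N\big),\qquad g\sim\NN(0,I_N).
\]
For $b\in\C^P$ define
\[
 \omega_k=\frac{x_k\cdot b}{\sqrt N},\qquad\Delta(b)=\sum_{k=1}^N\omega_k^2-b\cdot b.
\]
The generating function of the Hermite polynomials gives
\begin{equation}
 \sum_{r,n}\Phi_{(r,n)}\frac{a^rb^n}{\sqrt{r!\,n!}}
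 =\exp\Big(\sum_{k=1}^Na_k\omega_k+\frac12\Delta(b)\Big). \label{eq:gen}
\end{equation}
Thus $\Phi_{(r,n)}$ is a polynomial in $\X$, and it vanishes if $|r|>|n|$.

Let $\Gamma$ be the finite set of $(r,n)$ with $1\le|n|\le D$ and $|r|\le|n|$, and let $\Phi=(\Phi_\gamma)_{\gamma\in\Gamma}$. We consider polynomials in variables $(\theta_\gamma)_{\gamma\in\Gamma}$. We give $\theta_{(r,n)}$ the weight $|n|$, and call the resulting weighted degree the \emph{weight} of the polynomial.

\begin{lemma}\label{lem:bessel}
For each estimator $f$ of degree $D$ there is a polynomial $\phi$ of weight at most $D$ such that, almost surely, $\E[f\mid\X]=\phi(\Phi)$ and
\[
 \E[f^2\mid\X]\ge\sum_{k\ge0}\frac1{k!\,\beta^k}\sum_{\gamma_1,\dots,\gamma_k\in\Gamma}
 |\partial_{\gamma_1}\cdots\partial_{\gamma_k}\phi(\Phi)|^2.
\]
\end{lemma}

\begin{proof}
Write $h^\mu_\gamma=h_\gamma(\sqrt NF_\mu,y_\mu)$. With positive probability all sensors are faulty, so the coefficients of $f$ are square integrable functions of $\F$. Hence $f$ has a Hermite expansion $\sum\hat f(\gamma_1,\dots,\gamma_M)\prod_\mu h^\mu_{\gamma_\mu}$. Only finitely many monomials in $\Y$ occur, so by the Cauchy-Schwarz inequality the conditional expectations below can be computed term by term.

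Given $\X$, the sensors are independent, and $\E[h^\mu_\gamma\mid\X]=\eta\Phi_\gamma$ for $\gamma\ne0$. With $\theta^\mu_0=1$, define
\[
 \tilde f(\theta^1,\dots,\theta^M)=\sum_{\gamma_1,\dots,\gamma_M\in\Gamma\cup\{0\}}
 \hat f(\gamma_1,\dots,\gamma_M)\prod_\mu\theta^\mu_{\gamma_\mu},
\]
and $\phi(\theta)=\tilde f(\eta\theta,\dots,\eta\theta)$. Then $\E[f\mid\X]=\phi(\Phi)$.

For a set $A$ of sensors and $(\gamma_\mu)\in\Gamma^A$, consider the variable
$\prod_{\mu\in A}\epsilon^{-1/2}(1-d_\mu)h^\mu_{\gamma_\mu}$. Given $\X$, these variables are orthonormal. The inner product of such a variable with $f$ is $\epsilon^{|A|/2}c_{A,\gamma}$, where $c_{A,\gamma}$ is the derivative $\prod_{\mu\in A}(\partial/\partial\theta^\mu_{\gamma_\mu})\tilde f$ at $(\eta\Phi,\dots,\eta\Phi)$. Bessel's inequality gives
\[
 \E[f^2\mid\X]\ge\sum_A\epsilon^{|A|}\sum_{\gamma\in\Gamma^A}c_{A,\gamma}^2.
\]
Since $\tilde f$ is affine in each $\theta^\mu$, a derivative of order $k$ of $\phi$ is $\eta^k$ times a sum of such coefficients over at most $M^k$ ordered tuples of distinct sensors. By the Cauchy-Schwarz inequality,
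\[
 \sum_{\gamma_1,\dots,\gamma_k}|\partial_{\gamma_1}\cdots\partial_{\gamma_k}\phi(\Phi)|^2
 \le(M\eta^2)^k\,k!\sum_{|A|=k}\sum_{\gamma\in\Gamma^A}c_{A,\gamma}^2.
\]
Dividing by $k!\beta^k$ and summing over $k$ proves the lemma.
\end{proof}

\subsection{Integration by parts in one row}
Call row $i$ \emph{pinned} if $\max_l|x_{il}|>\sqrt L$, and \emph{free} otherwise. We condition on the set of pinned rows and on their values. We call this conditioning \emph{good} if row $1$ is free and
\begin{equation}
 \sum_{i\ \rm pinned}(1+|x_i|^2)\le N/L^2. \label{eq:good}
\end{equation}
A row is pinned with probability at most $2Le^{-\rho L/2}$. By the Cauchy-Schwarz and Markov inequalities, the conditioning is good with probability $1-O(L^4e^{-\rho L/4})$.

Until Section~\ref{sec:end}, and in Appendix~\ref{app}, we fix a good conditioning and write $\E$ for the conditional expectation. The free rows are then iid and satisfy $|x_i|\le L$. Their entries are independent and centered, with variance $\sigma^2\le1$, and $1-\sigma^2=O(L^{-2})$. Let $x$ denote a generic free row.

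\begin{lemma}\label{lem:stein}
For each complex square integrable function $\psi(x)$ there is a function $v(x)\in\C^P$ such that, for all polynomials $G$,
\[
 \E[\psi G]=\E\psi\;\E G+\E[v\cdot\nabla G].
\]
It satisfies $\|v\|_2\le\rho^{-1/2}\|\psi-\E\psi\|_2$ and $\E v=\E[\psi x]$.
\end{lemma}

\begin{proof}
The law $\NN(0,1/\rho)$ conditioned on an interval has Poincar\'e constant at most $1/\rho$~\cite{BL}. For a function $G$ of one entry, apply this to the odd extension of $G-G(0)$ from each half of $[-\sqrt L,\sqrt L]$. The atom at $0$ does not contribute to $\E|G-G(0)|^2$, so
\[
 \operatorname{Var}G\le\E|G-G(0)|^2\le\rho^{-1}\E|G'|^2.
\]
By tensorization, $\operatorname{Var}G\le\rho^{-1}\E|\nabla G|^2$ for polynomials of a row. The map $\nabla G\mapsto\E[(\psi-\E\psi)G]$ is thus a well-defined linear form on a subspace of $L^2$, of norm at most $\rho^{-1/2}\|\psi-\E\psi\|_2$. The Riesz theorem provides $v$. Taking $G=x_l$ gives $\E v$.
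\end{proof}

We will integrate by parts at most twice in each row, not counting the derivatives that fall on a factor $\Delta$. The number of times that this has been done is the \emph{level} of the row. To the three levels correspond three norms:
\begin{align*}
 [\psi]_0&=|\E\psi|+\frac{|\E[\psi x]|}{\sqrt L}+\frac{\sqrt2}{\rho L}\|\psi-\E\psi\|_2,\\
 [\psi]_1&=|\E\psi|+\sqrt{\frac2{\rho L}}\,\|\psi-\E\psi\|_2,\\
 [\psi]_2&=\|\psi\|_2.
\end{align*}
We use the last two also for vector-valued functions. For large $L$ and bounded $u(x)$,
\begin{equation}
 \frac{\|\psi\|_2}{L}\le[\psi]_j\le2\|\psi\|_2,\qquad
 [u\psi]_j\le2L\|u\|_\infty[\psi]_j. \label{eq:equiv}
\end{equation}
The norms are chosen so that Lemma~\ref{lem:stein} gives
\begin{equation}
 |\E\psi|+\sqrt{2^j/L}\;[v]_{j+1}\le[\psi]_j\qquad(j=0,1). \label{eq:level}
\end{equation}
Finally, for $b\in\C^P$,
\begin{equation}
 [x\cdot b]_0^2\le q|b|^2,\qquad
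 q:=\Big(\frac1{\sqrt L}+\frac{\sqrt2}{\rho L}\Big)^2=\frac1L+O(L^{-3/2}). \label{eq:linear}
\end{equation}

The factors $\Delta$ are small, as the next lemma shows.

\begin{lemma}\label{lem:delta}
There is $\vartheta$ with $L^{-2}\le\vartheta=O(L^{-2})$ such that
$\E[\,|\Delta(u)|^{2s}\mid(x_i)_{i\in I}]\le\vartheta^{2s}$
for every unit vector $u\in\C^P$, every set $I$ of at most $D+1$ free rows, and every $1\le s\le D+1$.
\end{lemma}

\begin{proof}
Write $\Delta(u)=\frac1N\sum_i\big((x_i\cdot u)^2-u\cdot u\big)$. The pinned rows contribute at most $L^{-2}$, by (\ref{eq:good}). The rows of $I$ contribute $O(L^2D/N)$. The other terms are independent, bounded by $2L^2$, and have mean $O(L^{-2})$. By Hoeffding's inequality their centered contribution has $L^{2s}$ norm $O(L^2\sqrt{s/N})$. We conclude with $D/N\le L^{-8}$.
\end{proof}

\subsection{The induction}\label{sec:induction}
For a vector of levels $\ell\in\{0,1,2\}^N$ and a complex polynomial $\phi$, define
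\begin{equation}
 \|\phi\|_\ell^2=\sum_{k\ge0}\frac1{k!\,\beta^k}\sum_{\gamma_1,\dots,\gamma_k\in\Gamma}
 2^{-\ell\cdot(r^1+\dots+r^k)}\;\E|\partial_{\gamma_1}\cdots\partial_{\gamma_k}\phi(\Phi)|^2, \label{eq:norm}
\end{equation}
where $\gamma_h=(r^h,n^h)$. This is a Hilbert norm. Raising $\ell_i$ weakens it only in the variables that involve column $i$ of $\F$. This weakening pays for one derivative in those variables, without any factor that depends on the degree.

\begin{proposition}\label{prop}
Let $I$ be a set of free rows, and let $\ell$ vanish outside $I$. Let
\[
 \Psi=\prod_{i\in I}\psi_i(x_i)\prod_{h=1}^s\Delta(u_h),
\]
with square integrable functions $\psi_i$ and unit vectors $u_h\in\C^P$. If $\phi$ has weight at most $w\ge0$ and $w+|I|+s\le D+1$, then
\[
 |\E[\phi(\Phi)\Psi]|\le\|\phi\|_\ell\;\vartheta^s\prod_{i\in I}[\psi_i]_{\ell_i}.
\]
\end{proposition}

\begin{proof}
Call $i\in I$ \emph{active} if $\ell_i<2$ and $\psi_i$ is not constant. We use induction on $w+s$ and, for equal values of $w+s$, on the number of active rows.

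If no row is active, then $[\psi_i]_{\ell_i}=\|\psi_i\|_2$ for all $i\in I$. H\"older's inequality and Lemma~\ref{lem:delta}, applied conditionally on the rows of $I$, give $\|\Psi\|_2\le\vartheta^s\prod_i\|\psi_i\|_2$. Since $\|\phi(\Phi)\|_2\le\|\phi\|_\ell$, the claim follows from the Cauchy-Schwarz inequality.

Otherwise let $i$ be active, with level $j=\ell_i\in\{0,1\}$. Write $\Psi=\psi_i(x_i)\Psi'$ and
\[
 B=\vartheta^s\prod_{k\in I\setminus\{i\}}[\psi_k]_{\ell_k}.
\]
The function $\phi(\Phi)\Psi'$ is a polynomial in $x_i$. Let $v=v(x_i)$ be given by Lemma~\ref{lem:stein} for $\psi_i$. Then $\E[\phi(\Phi)\Psi]=T_1+T_2+T_3$, where
\begin{align*}
 T_1&=\E\psi_i\;\E[\phi(\Phi)\Psi'],\\
 T_2&=\E[\phi(\Phi)\;v\cdot\nabla_{x_i}\Psi'],\\
 T_3&=\sum_{\gamma\in\Gamma}\E\big[\partial_\gamma\phi(\Phi)\,(v\cdot\nabla_{x_i}\Phi_\gamma)\,\Psi'\big].
\end{align*}

The product $\Psi'$ has fewer active rows, so $|T_1|\le|\E\psi_i|\,B\|\phi\|_\ell$.

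The term $T_2$ is a sum of $s$ terms. In each of them one factor $\Delta(u)$ is replaced by the row function $2(v\cdot u)(x_i\cdot u)/N$. By (\ref{eq:equiv}), the norm $[\cdot]_j$ of this function is at most $4L^2[v]_{j+1}/N$. The induction hypothesis with $s-1$ gives
\[
 |T_2|\le\frac{4L^2s}{N\vartheta}\,[v]_{j+1}B\|\phi\|_\ell\le4L^{-4}[v]_{j+1}B\|\phi\|_\ell.
\]

In Appendix~\ref{app} we show, using the induction hypothesis only for smaller values of $w+s$, that for $K$ large enough
\begin{equation}
 |T_3|\le\Big(1-\frac1L\Big)\sqrt{2^j/L}\;[v]_{j+1}B\|\phi\|_\ell. \label{eq:T3}
\end{equation}
Since $4L^{-4}\le L^{-3/2}$, the three bounds add up to at most
\[
 \big(|\E\psi_i|+\sqrt{2^j/L}\,[v]_{j+1}\big)B\|\phi\|_\ell.
\]
By (\ref{eq:level}), this is at most $[\psi_i]_jB\|\phi\|_\ell$.
\end{proof}

\subsection{End of the proof of Theorem~\ref{th:low}}\label{sec:end}
Let $\mathcal G$ denote the conditioning on the pinned rows. Apply Proposition~\ref{prop} to the polynomial of Lemma~\ref{lem:bessel}, with $w=D$, $I=\{1\}$, $\psi_1=x_{11}$, $s=0$ and $\ell=0$. When $\mathcal G$ is good, Lemma~\ref{lem:bessel} and (\ref{eq:linear}) give
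\[
 |\E[fx_{11}\mid\mathcal G]|\le\sqrt q\;\E[f^2\mid\mathcal G]^{1/2}.
\]
On the complementary event we use H\"older's inequality and $\E x_{11}^4=3/\rho$. Altogether,
\[
 |\E[fx_{11}]|\le\big(\sqrt q+O(Le^{-\rho L/16})\big)\|f\|_2\le\sqrt{2/L}\,\|f\|_2
\]
for large $L$. Finally,
$\E(f-x_{11})^2\ge1-2\sqrt{2/L}\,\|f\|_2+\|f\|_2^2\ge1-2/L$. \qed

\section{Examples of applications}

\subsection{The number of signals}
Fix $\rho$, $a>\acs(\rho)$ and $\delta\in(0,1)$. Let $\alpha=a/\eta$, so that calibrated AMP succeeds, and let $P^*$ be as in (\ref{eq:Pstar}). For all small enough $\eta$:
\begin{itemize}
\item If $P\ge(1+\delta)P^*$, truncated Cal-AMP reaches any fixed accuracy as $N\to\infty$. This is Theorem~\ref{th:amp}(a), with $\min\{\delta,a/\acs-1\}$ in place of $\delta$.
\item If $P\le(1-\delta)P^*$, every estimator of degree at most $(a\eta)^8N$ has mean square error at least $1-O_{a,\delta}(\eta)$. Indeed, an estimator may ignore signals, so we can take $P=\lfloor(1-\delta)P^*\rfloor$. Then $L\le\epsilon P^*$ for small $\eta$, and Theorem~\ref{th:low} applies.
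\end{itemize}
In particular, no number of signals that is independent of $\eta$ lets these estimators match a calibrated algorithm.

\subsection{Exhaustive search}
A standard argument shows that the data do determine the signal. Let $P=1$ and $\alpha\eta>\rho$. Search for a set $A$ of sensors and a set $S$ of coordinates such that $|A|=|S|+1$ and $\Y_A$ lies in the range of the submatrix $\F_{A,S}$. Output the corresponding solution.

Almost surely, this range is a hyperplane whose normal vector has no zero entry. If $A$ contains a faulty sensor, the test therefore succeeds with probability $0$. If all the sensors of $A$ work but $S$ misses part of the support, then $\F_{A,S^c}\X_{S^c}$ is a non-degenerate Gaussian vector given $\X$ and $\F_{A,S}$, and the probability is again $0$. In the remaining case the solution is $\X$. A successful pair exists with probability tending to $1$, because $\alpha\eta>\rho$.

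\subsection{Designed matrices}
The assumption of independent rows cannot be dropped from the hardness interpretation. Let $P=1$ and $\alpha=4\acs/\eta$, and build $\F$ by repeating Gaussian rows $\lceil2/\eta\rceil$ times each. A reading that occurs twice in a group is almost surely correct. As $\eta\to0$, a group contains at least two working sensors with probability tending to $1-3e^{-2}>0.59$. For small $\eta$ this yields clean Gaussian measurements at a rate above $\acs$, and ordinary AMP succeeds.

\section{Conclusion}
In this paper, we have located the phase transition of the state evolution of Cal-AMP for the faulty sensors problem, to leading order in $P$. It has a calibrated branch $\acs/\eta$ and a blind branch $1/(eP\eta^2)$. On the blind branch, polynomial estimators of degree up to a constant times $N/P^8$ cannot improve the leading constant, although exhaustive search needs only the rate $\rho/\eta$.

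Several questions remain. We did not optimize the exponent $8$, and we expect the true limit on the degree to be of order $N/P$. For fixed $P$, our lower bound has the order $1/\eta^2$ but does not identify the best constant. It would also be interesting to derive the hardness from that of the planted clique problem by a reduction.

\appendix

\section{Estimate of the term $T_3$}\label{app}
We prove (\ref{eq:T3}), in the setting of the proof of Proposition~\ref{prop}. As $I$ is not empty, $w\le D$. If $w=0$ then $T_3=0$, so let $w\ge1$.

Let $\ell'$ be $\ell$ with $\ell_i$ raised from $j$ to $j+1$. For $1\le p\le w$ and an integrable variable $Z$, set
\[
 \langle Z\rangle_p=\sup\big\{|\E[\chi(\Phi)Z]|\ :\ \chi\text{ of weight}\le w-p,\ \|\chi\|_{\ell'}\le1\big\}.
\]
This is the Euclidean norm of a finite vector that depends linearly on $Z$. Define
\[
 \kappa_r=2^{\ell\cdot r}\quad\text{if } r_i\ge1,\qquad
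 \kappa_r=DL\,2^{\ell\cdot r}\quad\text{if } r_i=0.
\]
The polynomial $\partial_{(r,n)}\phi$ has weight at most $w-|n|$, and it vanishes if $|n|>w$. By the Cauchy-Schwarz inequality, $|T_3|^2\le S_1S_2$ with
\[
 S_1=\sum_{(r,n)\in\Gamma}\frac{\|\partial_{(r,n)}\phi\|_{\ell'}^2}{\kappa_r},\qquad
 S_2=\sum_r\kappa_r\sum_{p=1}^w\sum_{|n|=p}\big\langle(v\cdot\nabla_{x_i}\Phi_{(r,n)})\Psi'\big\rangle_p^2.
\]

\subsection{The sum $S_1$}
Insert (\ref{eq:norm}) and symmetrize over the derivatives. Then $S_1/\beta$ is the sum (\ref{eq:norm}) for $\|\phi\|_\ell^2$, in which the term $(\gamma_1,\dots,\gamma_k)$ is multiplied by
\[
 \sum_{h=1}^k\frac{2^{\ell\cdot r^h}}{\kappa_{r^h}}\;2^{-\sum_{h'\ne h}r_i^{h'}}.
\]
Suppose that $c$ of the indices have $r^h_i\ge1$. These contribute at most $c\,2^{1-c}\le1$. The others contribute at most $k/(DL)\le1/L$, because derivatives of order $k>D$ vanish. Hence
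\begin{equation}
 S_1\le\beta\,(1+1/L)\,\|\phi\|_\ell^2. \label{eq:S1}
\end{equation}

\subsection{The sum $S_2$}
Applying $v\cdot\nabla_{x_i}$ to the right-hand side of (\ref{eq:gen}) multiplies it by $(v\cdot b)(a_i+\omega_i)/\sqrt N$. The coefficient of $a^r/\sqrt{r!}$ in the result is
\begin{equation}
 Z_r(b)=\frac{v\cdot b}{\sqrt N}\;\frac{r_i\omega_i^{r_i-1}+\omega_i^{r_i+1}}{\sqrt{r_i!}}\;
 \prod_{k\ne i}\frac{\omega_k^{r_k}}{\sqrt{r_k!}}\;\sum_{t\ge0}\frac{\Delta(b)^t}{2^tt!}. \label{eq:Z}
\end{equation}
Let $Z_{r,p}(b)$ be its homogeneous part of degree $p$ in $b$. Let $b$ be a standard complex Gaussian vector in $\C^P$. The monomials $b^n/\sqrt{n!}$ are orthonormal, so
\[
 S_2=\sum_r\kappa_r\sum_{p=1}^w\E_b\big\langle Z_{r,p}(b)\Psi'\big\rangle_p^2.
\]

\textbf{Restriction to bounded $b$:}
Each integrand is homogeneous of degree $2p$. Weighted by it, $|b|^2$ has a Gamma law of mean $P+p\le2LD$. By Markov's inequality, we may restrict every expectation to $|b|^2\le2L^2D$ at the cost of a factor $(1-1/L)^{-1}$. On this set, every free row satisfies
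\[
 |\omega_k|^2\le\nu:=L^2|b|^2/N\le2L^{-4}.
\]

\textbf{Use of the induction hypothesis:}
Fix such a $b$, and expand (\ref{eq:Z}) into its individual terms. A term of degree $p$, multiplied by $\Psi'$, is a constant times a product of the form considered in Proposition~\ref{prop}, with levels $\ell'$. The pinned rows only contribute constants. At most $\sum_{k\ne i}r_k$ rows are added to $I$, and $t$ factors $\Delta(b/|b|)$ are added. Moreover,
\[
 p\ge1+\sum_{k\ne i}r_k+2t.
\]
When $w$ is replaced by $w-p$, the quantity $w+|I|+s$ therefore does not increase, and $w+s$ strictly decreases. So the induction hypothesis bounds $\langle\cdot\rangle_p$ for each term.

For fixed $r$, we add these bounds using the triangle inequality and $\sum_pA_p^2\le(\sum_pA_p)^2$ for $A_p\ge0$. The sum over $r$ then factorizes:
\begin{equation}
 \sum_r\kappa_r\sum_{p=1}^w\big\langle Z_{r,p}(b)\Psi'\big\rangle_p^2
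 \le\frac{\vartheta^{2s}e^{\vartheta|b|^2}}{N}\prod_{k=1}^NQ_k. \label{eq:factor}
\end{equation}
There are four kinds of factors $Q_k$.
\begin{itemize}
\item For a free row $k\notin I$, (\ref{eq:equiv}) and (\ref{eq:linear}) give
\[
 Q_k=\sum_{c\ge0}\frac{[\omega_k^c]_0^2}{c!}\le1+\frac{q|b|^2}N+4\nu^2
 \le\exp\Big((q+8L^{-2})\frac{|b|^2}{N}\Big).
\]
There are at most $N$ such rows.

\item For $k\in I\setminus\{i\}$, (\ref{eq:equiv}) gives
\[
 Q_k=\sum_{c\ge0}\frac{2^{\ell_kc}[\psi_k\omega_k^c]^2_{\ell_k}}{c!}
 \le[\psi_k]_{\ell_k}^2\big(1+4L^2(e^{4\nu}-1)\big)\le[\psi_k]^2_{\ell_k}\,e^{16L^2\nu}.
\]
There are at most $D$ such rows, and $DL^2\nu\le L^{-4}|b|^2$.

\item For a pinned row, $Q_k=e^{|\omega_k|^2}$. By (\ref{eq:good}), the product of these factors is at most $e^{L^{-2}|b|^2}$.

\item For row $i$, with all norms taken at level $j+1$,
\[
 Q_i=DL\,[(v\cdot b)\omega_i]^2+\sum_{c\ge1}\frac{2^{jc}}{c!}
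 \Big(c\,[(v\cdot b)\omega_i^{c-1}]+[(v\cdot b)\omega_i^{c+1}]\Big)^2.
\]
Divide by $[v\cdot b]^2$ and use (\ref{eq:equiv}). The first term is at most $4DL^3\nu\le4L^{-3}|b|^2$. The term $c=1$ is at most $2^j(1+2L\nu)^2$. The terms $c\ge2$ add up to $O(L^2\nu)=O(L^{-2})$. Hence
\[
 Q_i\le2^j\big(1+O(L^{-2})\big)\,e^{4L^{-3}|b|^2}\,[v\cdot b]_{j+1}^2.
\]
\end{itemize}
Inserting these bounds in (\ref{eq:factor}) yields
\[
 S_2\le\big(1+O(1/L)\big)\frac{2^jB^2}{N}\;\E_b\Big[e^{q'|b|^2}[v\cdot b]^2_{j+1}\Big],
 \qquad q'=\frac1L+O(L^{-3/2}).
\]
For a fixed vector $u$, we have $\E_b[e^{q'|b|^2}|u\cdot b|^2]=(1-q')^{-P-1}|u|^2$. The norm $[\cdot]_{j+1}$ is a sum of at most two Hilbert seminorms, so Minkowski's inequality gives
\begin{equation}
 S_2\le\big(1+O(1/L)\big)\frac{2^jB^2}{N}(1-q')^{-P-1}[v]_{j+1}^2. \label{eq:S2}
\end{equation}

\subsection{Choice of $K$}
As $P\le L$, we have $(1-q')^{-P-1}=\exp\big(P/L+O(L^{-1/2})\big)$. Combining (\ref{eq:S1}), (\ref{eq:S2}) and $\beta/N\le1/(eL)$, we obtain
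\[
 |T_3|^2\le\exp\Big(-1+\frac PL+O(L^{-1/2})\Big)\,\frac{2^j}L\,[v]_{j+1}^2B^2\|\phi\|_\ell^2.
\]
Since $L\le(1+K)P$,
\[
 1-\frac PL=\frac{K\sqrt P}{L}\ge\frac{K}{\sqrt{1+K}}\,L^{-1/2}.
\]
The constant in $O(L^{-1/2})$ does not depend on $K$. For $K$ large enough in terms of $\rho$, the exponential is therefore at most $(1-1/L)^2$. This proves (\ref{eq:T3}). \qed

\end{document}
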